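\documentclass[12pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cf}{\mathrm{cf}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[A short proof of cross-fit variance consistency]{A short proof of cross-fit variance consistency under alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sunada, Matsushita and Otsu (2026) show that a cross-fit estimator of the variance of a quadratic-form statistic stays consistent under alternatives at which the plug-in estimator fails. Their main theorem rests on five high-level conditions, and nearly all of the work lies in establishing them. We give a short, self-contained proof of the theorem together with these conditions. Both estimators are values of one quartic form, which we bound without expanding it: a three-term identity for deleting one error, the Efron--Stein inequality, and a truncation give both laws of large numbers at once. This replaces a nine-group expansion, a seven-piece analysis of a cubic form, and a law of large numbers imported from Mikusheva and Sun (2022). It also lowers the moment requirement from six to four in specification, overidentification, and many-restriction testing.
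\end{abstract}

\maketitle

\section{Introduction}

Many econometric tests divide a quadratic form in residuals by an estimate of its standard deviation. Examples are series specification tests (Sun and Li, 2006), overidentification tests with many instruments (Chao \emph{et al.}, 2014), and tests of many regression coefficients (Anatolyev and S{\o}lvsten, 2023). When the null is false the residuals acquire a drift, and a variance estimator built from their squares mistakes that drift for noise. A cross-fit estimator instead multiplies each residual by a linear combination of the residuals from which the drift has been removed.

The main theorem of Sunada, Matsushita and Otsu (2026, Theorem 2), hereafter SMO, says that the cross-fit estimator is then consistent and the plug-in estimator is not. It assumes five conditions: two laws of large numbers, two bounds on the effect of parameter estimation, and a bound on the cross-fit bias. Passing from these conditions to the conclusion takes a few lines, and we claim no improvement on that step. The difficulty lies in the conditions. SMO obtain the bias from sixteen products and the estimation error from a polynomial expansion of degree four. For the laws of large numbers they split the main fluctuation term into nine groups. The cubic groups need a further decomposition into seven pieces, and the quartic group is referred to Mikusheva and Sun (2022, Lemma 2).

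We prove the theorem in its full generality and derive all five conditions by a shorter argument. The main observation is that both estimators have the form $t'Gt$, where $t$ is a linear transformation of the residuals and each residual enters only one row and one column of $G$. Setting one error to zero therefore changes the estimator by three explicit terms. When the errors are bounded, the squares of these terms are summed by elementary norm inequalities, and the Efron--Stein inequality bounds the variance. Truncation removes the boundedness. The argument is the same for the two estimators and for the two hypotheses. The estimation error then needs one application of H\"older's inequality, and the bias needs four expectations.

The shorter argument also assumes less. Four moments of the errors suffice where SMO use six, and no law of large numbers is assumed or quoted. We recover the conclusions of all three of their applications. Like SMO, we verify the conditions for bounded drift, while the main theorem itself carries no such restriction.

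The estimators belong to the literature on cross-fit and leave-out variance estimation (Newey and Robins, 2018; Kline \emph{et al.}, 2020). Lim \emph{et al.} (2022) construct further cross-fit estimators for many weak instruments, and Ligtenberg (2023) and Koles\'ar \emph{et al.} (2026) treat clustered data. Our tools are standard. The variance inequality is due to Efron and Stein (1981) and Steele (1986), and truncation is the classical route to a weak law. Changing one observation at a time underlies the central limit theorems of S{\o}lvsten (2020) and Kline \emph{et al.} (2020), and Austern and Zhou (2020) apply the Efron--Stein inequality to cross-validation.

Apart from SMO, the nearest work is Mikusheva and Sun (2022). They introduced the estimator and its bias-correcting weights, and proved consistency under the null and under local alternatives with six moments. The general framework, the main theorem, the bias formulas and the applications are due to SMO. Our contribution is the proof through Lemma \ref{lem:conc} and the weaker assumptions it permits; Remark \ref{rem:compare} gives the comparison.

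Section \ref{sec:gen} states the general result and Section \ref{sec:app} applies it. The proofs are in the Appendix.

\section{General result}\label{sec:gen}

Consider the statistic $Q_n=\sum_{i\ne j}a_{ij}\hat u_i\hat u_j$, where the sum runs over ordered pairs and $a_{ij}=a_{ji}$. The residual vector is
\[
\hat u=\Delta+\omega+e+H\hat\delta,
\]
with drift $\Delta$, approximation error $\omega$, noise $e$, and estimation error $H\hat\delta$. Let $L$ be an $n\times n$ matrix with $L\Delta=0$, and write
\[
\pi=\Delta+\omega,\qquad \lambda=L\pi=L\omega,\qquad \check u=\pi+e,\qquad h=H\hat\delta=\hat u-\check u.
\]
With $\sigma_i^2=\E[e_i^2]$, the target is $V=2\sum_{i\ne j}a_{ij}^2\sigma_i^2\sigma_j^2$.

For a symmetric array $q$ and vectors $s,t\in\mathbb R^n$, define
\[
\Phi_q(s,t)=\sum_{i\ne j}q_{ij}\,s_is_j\,t_it_j .
\]
The plug-in and cross-fit estimators are
\[
\hat V=\Phi_{2a^2}(\hat u,\hat u),\qquad
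\hat V_{\cf}=\Phi_c(\hat u,L\hat u),\qquad
c_{ij}=\frac{2a_{ij}^2}{L_{ii}L_{jj}+L_{ij}L_{ji}},
\]
where $2a^2$ is the array $(2a_{ij}^2)$. Let $\check V$ and $\check V_{\cf}$ be the same expressions evaluated at $\check u$. Their biases are $B_n=\E[\check V]-V$ and $B_n^{\cf}=\E[\check V_{\cf}]-V$.

\textbf{Conditioning}. We condition throughout on a $\sigma$-field $\mathcal F$ that makes $a$, $L$, $\Delta$ and $\omega$ measurable. The vector $h$ may depend on $e$ in any way. For a random design, the conditions on the design and the conclusions are read in probability. This needs no separate argument, because the proofs give finite-sample inequalities. One applies them, with the conditional Markov inequality, on the $\mathcal F$-measurable event where the required design bounds hold.

\textbf{Notation}. We use $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For a scalar random variable, $\|\cdot\|_2$ and $\|\cdot\|_4$ are the $L^2$ and $L^4$ norms. Let $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$ and
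\[
A_n=\sum_{i\ne j}a_{ij}^2>0,\qquad p_{ij}=\frac{a_{ij}^2}{A_n},\qquad p_i=\sum_{j\ne i}p_{ij}.
\]
Thus $(p_{ij})$ is a probability distribution on pairs $i\ne j$, and both its marginals are $(p_i)$. The symbol $\lesssim$ hides a factor that depends only on the constants $c_0,C_0$ below and, where one is assumed, on a bound for $\max_i(|\pi_i|+|\lambda_i|)$.

We keep only the following part of Assumption 1 of SMO.

\begin{assumption}\label{as:gen}
Given $\mathcal F$, the $e_i$ are independent with mean zero. There are constants $0<c_0\le C_0<\infty$ such that $\sigma_i^2\ge c_0$, $\E[e_i^4]\le C_0$, and $L_{ii}L_{jj}+L_{ij}L_{ji}\ge c_0$ for all $i\ne j$.
\end{assumption}

It follows that
\begin{equation}\label{eq:weights}
2c_0^2A_n\le V\le 2C_0A_n,\qquad 0\le c_{ij}\lesssim a_{ij}^2\lesssim Vp_{ij}.
\end{equation}

The key step is a deviation bound for $\Phi_q$. It allows $L=I$, and so covers the plug-in estimator as well.

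\begin{lem}\label{lem:conc}
Let the $e_i$ be independent with mean zero and $\E[e_i^4]\le C_0$. Let $L$ be any matrix with $\|L\|\le1$, and let $\pi$ and $\lambda=L\pi$ have bounded entries. Let $q$ be symmetric and nonnegative, with zero diagonal and row sums $q_i$. Then, for every $\tau\ge1$, the variable $F=\Phi_q(\check u,L\check u)$ satisfies
\[
\E|F-\E F|\lesssim \tau^{-1}\sum_iq_i+\tau^4\Bigl(\sum_iq_i^2\Bigr)^{1/2}.
\]
\end{lem}

We now state the main theorem. Conditions \eqref{eq:lln}--\eqref{eq:bias} are the five conditions in display (12) of SMO.

\begin{thm}[SMO, Theorem 2]\label{thm:main}
Suppose Assumption \ref{as:gen} holds and
\begin{gather}
\check V_{\cf}-\E[\check V_{\cf}]=o_p(V),\qquad \check V-\E[\check V]=o_p(V+B_n),\label{eq:lln}\\
\hat V_{\cf}-\check V_{\cf}=o_p(V),\qquad \hat V-\check V=o_p(V+B_n),\label{eq:est}\\
B_n^{\cf}=o(V).\label{eq:bias}
\end{gather}
Then
\[
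\frac{\hat V_{\cf}}{V}\overset{p}{\to}1,\qquad \frac{\hat V}{V+B_n}\overset{p}{\to}1.
\]
If also $\liminf_nA_n^{-1}\sum_{i\ne j}a_{ij}^2\pi_i^2>0$, then $\liminf_nB_n/V>0$ and $\hat V$ is inconsistent for $V$.
\end{thm}

The next result supplies all five conditions. It measures the estimation error and the off-diagonal part of $L$ by
\[
N(x)=\Bigl(\sum_ip_ix_i^4\Bigr)^{1/4},\qquad
\kappa_n=\sum_{i\ne j}p_{ij}\bigl\{|L_{ij}|+|(L\Sigma L')_{ij}|\bigr\}.
\]

\begin{thm}\label{thm:cond}
Suppose Assumption \ref{as:gen} holds, $\|L\|\le1$, $\max_i|\pi_i|=O(1)$, and $\max_i|\lambda_i|=o(1)$.
\begin{enumerate}
\item[(i)] If $\max_ip_i=o(1)$, then \eqref{eq:lln} holds.
\item[(ii)] If $N(h)+N(Lh)=o_p(1)$, then \eqref{eq:est} holds.
\item[(iii)] If $\kappa_n\max_i|\pi_i|=o(1)$, then \eqref{eq:bias} holds.
\end{enumerate}
\end{thm}

When $\pi=0$ the hypothesis of (iii) is automatic, so the same theorem gives consistency under the null.

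\begin{rem}\label{rem:compare}
Parts (i) and (iii) contain Lemma 3 of SMO. That lemma includes the standing hypotheses of Theorem \ref{thm:cond} and assumes
\[
\max_j\sum_{i\ne j}c_{ij}=o(A_n),\qquad
\Bigl(\sum_{i\ne j}c_{ij}^2\Bigr)\sum_{i\ne j}\bigl\{L_{ij}^2+(L\Sigma L')_{ij}^2\bigr\}=o(A_n^2).
\]
Since $\|L\|\le1$ implies $c_{ij}\ge a_{ij}^2$, the first condition gives $\max_ip_i=o(1)$, and the second gives $\kappa_n=o(1)$ by the Cauchy--Schwarz inequality. Three further hypotheses of that lemma are not needed: sixth moments, the bound $\sum_{i\ne j}c_{ij}^2=o(A_n^2)$, and the law of large numbers under the null, which is display (8) of SMO. $\blacksquare$
\end{rem}

\section{Applications}\label{sec:app}

In each of SMO's applications the weights come from one projection and $L$ is the complement of a possibly larger one. The following lemma collects the trace calculations that SMO carry out case by case.

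\begin{lem}\label{lem:proj}
Let $R$ and $P$ be orthogonal projections with $k=\rank R\ge1$, $\rank P\le2k$, and $R_{ii}\le P_{ii}\le1-c_1$ for some $c_1>0$. Let $a_{ij}$ be proportional to $R_{ij}$, let $L=I-P$, and let $\E[e_i^4]\le C_0$. Then $\|L\|\le1$, $L_{ii}L_{jj}+L_{ij}L_{ji}\ge c_1^2$, and
\[
\max_ip_i\le\frac1{c_1k},\qquad
\kappa_n\lesssim\frac1{c_1}\Bigl(\frac1k\sum_{i\ne j}R_{ij}^4\Bigr)^{1/2}.
\]
\end{lem}

Write $P_A$ for the projection onto the columns of a matrix $A$. Assumptions \ref{as:spec}--\ref{as:F} are stated in the Appendix, and each is implied by the assumption of SMO with the same number. In each application, therefore, the propositions below and Theorem \ref{thm:main} give SMO's conclusion: $\hat V_{\cf}$ is consistent under both hypotheses, while $\hat V$ is inconsistent whenever $\liminf_n\sum_ip_i\pi_i^2>0$.

\subsection{Specification testing}

The null is that $\theta_0(x)=\E[y\mid x]$ is linear in $x$. Let $\hat\gamma$ be the least squares estimator, $\gamma_*$ its probability limit, and $\hat u=y-X\hat\gamma$. Let $B$ have rows $b(x_i)'$ for a basis $b$ of dimension $K$. The test of Sun and Li (2006) has $R=P=P_B$ and $a_{ij}=K^{-1/2}P_{ij}$, with
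\[
\pi_i=\theta_0(x_i)-x_i'\gamma_*,\qquad e_i=y_i-\theta_0(x_i),\qquad h=X(\gamma_*-\hat\gamma).
\]
Under the null $\pi=0$.

\begin{prop}\label{prop:spec}
Under Assumption \ref{as:spec}, the specification test meets all the hypotheses of Theorem \ref{thm:cond}.
\end{prop}

\subsection{Overidentification testing}

Let $Z$ be a nonrandom instrument matrix of rank $K$, and let $x_i=\Upsilon_i+v_i$ with $\Upsilon=Z\Psi$. The residual is $\hat u=y-X\hat\beta$, where $\hat\beta$ has probability limit $\beta_*$. The test of Chao \emph{et al.} (2014) has $R=P=P_Z$ and $a_{ij}=P_{ij}$, with
\[
\pi_i=\E[y_i-x_i'\beta_*],\qquad e_i=y_i-x_i'\beta_*-\pi_i,\qquad h=X(\beta_*-\hat\beta).
\]
The null is $\pi=0$.

\begin{prop}\label{prop:over}
Under Assumption \ref{as:over}, the overidentification test meets all the hypotheses of Theorem \ref{thm:cond}.
\end{prop}

\begin{rem}
The case $R=P=P_Z$ and $\pi=h=0$ is the jackknife Anderson--Rubin statistic under the null. Lemma \ref{lem:proj} and the two theorems thus prove Theorem 2 of Mikusheva and Sun (2022) with four moments in place of six. $\blacksquare$
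\end{rem}

\subsection{Testing many linear restrictions}

Let $y=W\beta_1+Z\beta_2+e$, where $X=[W\;Z]$ has full column rank and $Z$ has $r$ columns. The null is $\beta_2=\beta_{20}$, and the restricted residual is $\hat u=(I-P_W)(y-Z\beta_{20})$. Here $P=P_X$, $R=P_X-P_W$ and $a_{ij}=R_{ij}$, with
\[
\pi=(I-P_W)Z(\beta_2-\beta_{20}),\qquad h=-P_We.
\]

\begin{prop}\label{prop:F}
Under Assumption \ref{as:F}, the test of many restrictions meets all the hypotheses of Theorem \ref{thm:cond}.
\end{prop}

\appendix

\section{Proofs for Section \ref{sec:gen}}

We use the Efron--Stein inequality in the following form (Boucheron \emph{et al.}, 2013, Theorem 3.1). Let $F,F^{(1)},\dots,F^{(n)}$ be square-integrable functions of independent variables $e_1,\dots,e_n$, where $F^{(k)}$ does not depend on $e_k$. Then
\begin{equation}\label{eq:es}
\Var(F)\le\sum_k\E\bigl[(F-F^{(k)})^2\bigr].
\end{equation}
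We also use that, for independent mean-zero errors and a fixed vector $\ell$,
\begin{equation}\label{eq:mom}
\E[(\ell'e)^4]=\sum_k\ell_k^4\E[e_k^4]+3\sum_{k\ne m}\ell_k^2\ell_m^2\sigma_k^2\sigma_m^2\le3\|\ell\|^4\max_k\E[e_k^4].
\end{equation}
When $\|L\|\le1$, every row of $L$ has norm at most one, so $\|(Le)_i\|_4\lesssim1$.

\subsection{Proof of Lemma \ref{lem:conc}}

Put $s=\pi+e$ and $t=\lambda+Le$. Let $s^{(k)}$, $t^{(k)}$ and $F^{(k)}$ be the values of $s$, $t$ and $F$ when $e_k$ is set to zero. By \eqref{eq:mom}, all entries of $s$, $t$ and $t^{(k)}$ are bounded in $L^4$.

\subsubsection*{Step 1. Bounded errors}

Suppose that $|e_i|\le2\tau$ for all $i$, so that $|s_i|\lesssim\tau$. We have $F=t'Gt$ for the symmetric matrix $G_{ij}=q_{ij}s_is_j$, and $|G_{ij}|\lesssim\tau^2q_{ij}$. Delete $e_k$ first from $t$, which subtracts $e_k$ times the $k$th column of $L$, and then from $s$, which changes only $s_k$. Since $q_{kk}=0$,
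\[
F-F^{(k)}=
\underbrace{2e_k(L'Gt)_k-e_k^2(L'GL)_{kk}}_{\Phi_q(s,t)-\Phi_q(s,t^{(k)})}
+\underbrace{2e_k\sum_jq_{kj}s_jt_k^{(k)}t_j^{(k)}}_{\Phi_q(s,t^{(k)})-\Phi_q(s^{(k)},t^{(k)})}.
\]
Square and sum over $k$. Because $\|L'Gt\|\le\|Gt\|$ and $\|L'GL\|_F\le\|G\|_F$,
\[
\sum_k(F-F^{(k)})^2\lesssim\tau^2\|Gt\|^2+\tau^4\|G\|_F^2+\tau^4\sum_k\Bigl(\sum_jq_{kj}|t_k^{(k)}t_j^{(k)}|\Bigr)^2.
\]
The triangle inequality in $L^2$ gives $\|(Gt)_k\|_2\lesssim\tau^2q_k$ and $\|\sum_jq_{kj}|t_k^{(k)}t_j^{(k)}|\|_2\lesssim q_k$. Also $\|G\|_F^2\lesssim\tau^4\sum_kq_k^2$. Hence \eqref{eq:es} yields
\begin{equation}\label{eq:var}
\Var(F)\lesssim\tau^8\sum_kq_k^2.
\end{equation}

\subsubsection*{Step 2. Truncation}

For general errors let $\tilde e_i=e_i1\{|e_i|\le\tau\}-\E[e_i1\{|e_i|\le\tau\}]$, and define $\tilde s$, $\tilde t$ and $\tilde F$ from $\tilde e$. The $\tilde e_i$ are independent with mean zero, $|\tilde e_i|\le2\tau$, and $\|\tilde e_i\|_4\le2\|e_i\|_4$, so \eqref{eq:var} applies to $\tilde F$. The differences $e_i-\tilde e_i$ are independent with mean zero and variance at most $\E[e_i^21\{|e_i|>\tau\}]\le C_0\tau^{-2}$.

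For $i\ne j$, regard $s_is_jt_it_j$ as a product of the three factors $s_is_j$, $t_i$ and $t_j$. Each factor is bounded in $L^4$ before and after truncation; for the first, independence gives $\|s_is_j\|_4=\|s_i\|_4\|s_j\|_4$. Each factor also changes little in $L^2$:
\begin{align*}
\|s_is_j-\tilde s_i\tilde s_j\|_2&\le\|e_i-\tilde e_i\|_2\|s_j\|_2+\|\tilde s_i\|_2\|e_j-\tilde e_j\|_2\lesssim\tau^{-1},\\
\|t_i-\tilde t_i\|_2&=\Bigl(\sum_kL_{ik}^2\Var(e_k-\tilde e_k)\Bigr)^{1/2}\lesssim\tau^{-1}.
\end{align*}
Replace the factors one at a time and apply H\"older's inequality with exponents $(2,4,4)$. This gives $\E|F-\tilde F|\lesssim\tau^{-1}\sum_iq_i$. The lemma follows from $\E|F-\E F|\le2\E|F-\tilde F|+\Var(\tilde F)^{1/2}$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

This deduction is the one in SMO. By independence,
\[
B_n=2\sum_{i\ne j}a_{ij}^2\bigl\{(\sigma_i^2+\pi_i^2)(\sigma_j^2+\pi_j^2)-\sigma_i^2\sigma_j^2\bigr\}\ge2c_0\sum_{i\ne j}a_{ij}^2\pi_i^2\ge0.
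\]
Adding \eqref{eq:lln} and \eqref{eq:est} gives $\hat V_{\cf}=V+B_n^{\cf}+o_p(V)$ and $\hat V=(V+B_n)\{1+o_p(1)\}$. With \eqref{eq:bias}, these are the two limits. The last assertion follows from the display and $V\le2C_0A_n$. \qed

\subsection{Proof of Theorem \ref{thm:cond}}

In parts (i) and (ii), let $(q,\Lambda)$ stand for either $(c,L)$ or $(2a^2,I)$, with $q_{ii}=0$. In both cases $\|\Lambda\|\le1$, the entries of $\Lambda\pi$ are bounded, and $0\le q_{ij}\lesssim Vp_{ij}$ by \eqref{eq:weights}. Since $B_n\ge0$, it is enough to obtain errors of order $o_p(V)$.

\subsubsection*{Part (i)}

Let $\bar p=\max_ip_i\le1$. Then $\sum_iq_i\lesssim V$ and $\sum_iq_i^2\lesssim V^2\bar p$. For $F=\Phi_q(\check u,\Lambda\check u)$, Lemma \ref{lem:conc} with $\tau=\bar p^{-1/10}$ gives
\[
\E|F-\E F|\lesssim V\bar p^{1/10}.
\]
Markov's inequality proves \eqref{eq:lln}.

\subsubsection*{Part (ii)}

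Both marginals of $(p_{ij})$ are $(p_i)$, so H\"older's inequality gives
\[
\sum_{i\ne j}p_{ij}|w_ix_jy_iz_j|\le N(w)N(x)N(y)N(z)
\]
for any four vectors. Put $\eta=N(h)+N(\Lambda h)=o_p(1)$. Replacing the four factors in $\Phi_q$ one at a time, we get
\[
|\Phi_q(\hat u,\Lambda\hat u)-\Phi_q(\check u,\Lambda\check u)|\lesssim V\eta\,\{N(\check u)+N(\Lambda\check u)+\eta\}^3.
\]
By \eqref{eq:mom}, $N(\check u)^4$ and $N(\Lambda\check u)^4$ have bounded expectations. The right-hand side is therefore $o_p(V)$, which proves \eqref{eq:est}.

\subsubsection*{Part (iii)}

Put $z=Le$, so that $L\check u=\lambda+z$. The entries of $\check u$, $z$ and $L\check u$ are bounded in $L^4$. Hence \eqref{eq:weights} and H\"older's inequality give
\[
\E|\check V_{\cf}-\Phi_c(\check u,z)|\lesssim V\max_i|\lambda_i|.
\]
For $i\ne j$, the four terms of $\check u_i\check u_j=e_ie_j+\pi_i\pi_j+\pi_ie_j+\pi_je_i$ give, by independence,
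\begin{align*}
\E[\check u_i\check u_jz_iz_j]={}&(L_{ii}L_{jj}+L_{ij}L_{ji})\sigma_i^2\sigma_j^2+\pi_i\pi_j(L\Sigma L')_{ij}\\
&+\pi_iL_{ij}L_{jj}\E[e_j^3]+\pi_jL_{ji}L_{ii}\E[e_i^3].
\end{align*}
Multiply by $c_{ij}$ and sum. The first term contributes exactly $V$. Bounding the other three by \eqref{eq:weights}, $|L_{ii}|\le1$ and $p_{ij}=p_{ji}$, we obtain
\[
|B_n^{\cf}|\lesssim V\Bigl(\max_i|\lambda_i|+\kappa_n\max_i|\pi_i|\Bigr)=o(V).
\]
This is \eqref{eq:bias}. \qed

\section{Proof of Lemma \ref{lem:proj}}

The matrix $L$ is an orthogonal projection with $L_{ii}\ge c_1$, which gives the first two claims. Since $R$ is a projection, $\sum_{j\ne i}R_{ij}^2=R_{ii}(1-R_{ii})$, and this lies between $c_1R_{ii}$ and $1$. Thus $\sum_{i\ne j}R_{ij}^2\ge c_1k$, so that $p_{ij}\le R_{ij}^2/(c_1k)$ and $p_i\le1/(c_1k)$.

Off the diagonal, $L$ agrees with $-P$, and $L\Sigma L$ agrees with $L\Sigma L-\Sigma=-P\Sigma-L\Sigma P$. Both of these matrices have Frobenius norm $\lesssim\|P\|_F\le\sqrt{2k}$. The Cauchy--Schwarz inequality now gives $\kappa_n\lesssim(c_1k)^{-1}(\sum_{i\ne j}R_{ij}^4)^{1/2}\sqrt k$. \qed

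\section{Assumptions and proof of Proposition \ref{prop:spec}}

\begin{assumption}\label{as:spec}
Take $\mathcal F$ to be generated by $X$.
\begin{enumerate}
\item[(i)] The $(y_i,x_i)$ are i.i.d.\ with $\E\|x_i\|^2<\infty$ unconditionally, $\E[e_i^2\mid x_i]\ge c_0$, and $\E[e_i^4\mid x_i]\le C_0$.
\item[(ii)] The span of the basis contains the coordinates of $x$, and unconditionally $\E[b(x)b(x)']=I_K$. Moreover $K\to\infty$ and $\zeta_K^2K/n\to0$, where $\zeta_K=\sup_x\|b(x)\|$.
\item[(iii)] $\|\hat\gamma-\gamma_*\|=O_p(n^{-1/2})$ and $\max_i|\lambda_i|=o_p(1)$.
\item[(iv)] Under the alternative, $\max_i|\pi_i|=O_p(1)$.
\end{enumerate}
\end{assumption}

\begin{proof}
As in Newey (1997), the unconditional mean of $\|n^{-1}B'B-I\|_F^2$ is at most $n^{-1}\E\|b(x)\|^4\le\zeta_K^2K/n\to0$. Hence $\max_iP_{ii}=O_p(\zeta_K^2/n)=o_p(1)$, and $\sum_{i\ne j}P_{ij}^4\le K\max_iP_{ii}^2=o_p(K)$. Lemma \ref{lem:proj} gives the conditions on $L$, $p_i$ and $\kappa_n$. Finally, $LX=0$ gives $Lh=0$. The second moment in (i) gives $\max_i\|x_i\|=o_p(n^{1/2})$, so $N(h)\le\max_i|h_i|=o_p(1)$.
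\end{proof}

\section{Assumptions and proof of Proposition \ref{prop:over}}

\begin{assumption}\label{as:over}
The design is nonrandom and $x_i$ has fixed dimension.
\begin{enumerate}
\item[(i)] The $(e_i,v_i)$ are independent with mean zero. Moreover $\sigma_i^2\ge c_0$, and $\E[e_i^4]$, $\E\|v_i\|^4$ and $\|\Upsilon_i\|$ are at most $C_0$.
\item[(ii)] $K\to\infty$ and $\max_iP_{ii}\le1-c_1$ for a constant $c_1>0$.
\item[(iii)] $\hat\beta-\beta_*=o_p(1)$ and $\max_i|\lambda_i|=o(1)$.
\item[(iv)] Under the alternative, $\max_i|\pi_i|=O(1)$ and $\sum_{i\ne j}P_{ij}^4=o(K)$.
\end{enumerate}
\end{assumption}

\begin{proof}
Lemma \ref{lem:proj} gives the conditions on $L$ and $p_i$, and gives $\kappa_n=o(1)$ under the alternative. Under the null $\pi=0$. Since $L\Upsilon=0$,
\[
N(h)^4+N(Lh)^4\le\|\hat\beta-\beta_*\|^4\sum_ip_i\Bigl\{\|x_i\|^4+\Bigl\|\sum_jL_{ij}v_j\Bigr\|^4\Bigr\}.
\]
The sum has bounded expectation, by (i) and by \eqref{eq:mom} applied to each coordinate of the $v_j$. The right-hand side is therefore $o_p(1)$.
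\end{proof}

\section{Assumptions and proof of Proposition \ref{prop:F}}

\begin{assumption}\label{as:F}
Take $\mathcal F$ to be generated by $X$.
\begin{enumerate}
\item[(i)] Given $X$, the $e_i$ are independent with mean zero, $\sigma_i^2\ge c_0$, and $\E[e_i^4]\le C_0$.
\item[(ii)] $r\to\infty$, and $\max_iP_{ii}\le1-c_1$ with probability tending to one for a constant $c_1>0$.
\item[(iii)] The number of columns of $W$ is $o(r)$.
\item[(iv)] Under the alternative, $\max_i|\pi_i|=O_p(1)$ and $\sum_{i\ne j}R_{ij}^4=o_p(r)$.
\end{enumerate}
\end{assumption}

\begin{proof}
We have $\rank R=r$, $R_{ii}\le P_{ii}$, and eventually $\rank P\le2r$. Lemma \ref{lem:proj} gives the conditions on $L$ and $p_i$, and gives $\kappa_n=o_p(1)$ under the alternative. Under the null $\pi=0$. Both $\pi$ and $h$ lie in the column space of $X$, so $\lambda=Lh=0$. The $i$th row of $P_W$ has squared norm $(P_W)_{ii}\le1$, so \eqref{eq:mom} gives, on the event in (ii),
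\[
\E[N(h)^4]\le3C_0\sum_ip_i(P_W)_{ii}^2\le\frac{3C_0\rank W}{c_1r}\to0.\qedhere
\]
\end{proof}

\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
\item Anatolyev, S. and M. S{\o}lvsten (2023). Testing many restrictions under heteroskedasticity. \emph{Journal of Econometrics} 236, 105473.
\item Austern, M. and W. Zhou (2020). Asymptotics of cross-validation. arXiv:2001.11111.
\item Boucheron, S., G. Lugosi, and P. Massart (2013). \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.
\item Chao, J. C., J. A. Hausman, W. K. Newey, N. R. Swanson, and T. Woutersen (2014). Testing overidentifying restrictions with many instruments and heteroskedasticity. \emph{Journal of Econometrics} 178, 15--21.
\item Efron, B. and C. Stein (1981). The jackknife estimate of variance. \emph{Annals of Statistics} 9, 586--596.
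\item Kline, P., R. Saggio, and M. S{\o}lvsten (2020). Leave-out estimation of variance components. \emph{Econometrica} 88, 1859--1898.
\item Koles\'ar, M., P. Min, W. Wang, and Y. Zhang (2026). Cluster-robust inference for quadratic forms. arXiv:2602.13537.
\item Ligtenberg, J. W. (2023). Inference in clustered IV models with many and weak instruments. arXiv:2306.08559.
\item Lim, D., W. Wang, and Y. Zhang (2022). A conditional linear combination test with many weak instruments. arXiv:2207.11137.
\item Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. \emph{Review of Economic Studies} 89, 2663--2686. arXiv:2004.12445.
\item Newey, W. K. (1997). Convergence rates and asymptotic normality for series estimators. \emph{Journal of Econometrics} 79, 147--168.
\item Newey, W. K. and J. M. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
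\item S{\o}lvsten, M. (2020). Robust estimation with many instruments. \emph{Journal of Econometrics} 214, 495--512.
\item Steele, J. M. (1986). An Efron--Stein inequality for nonsymmetric statistics. \emph{Annals of Statistics} 14, 753--758.
\item Sun, Y. and Q. Li (2006). An alternative series based consistent model specification test. \emph{Economics Letters} 93, 37--44.
\item Sunada, K., Y. Matsushita, and T. Otsu (2026). Power enhancement via cross-fit variance estimation: Applications to specification, overidentification, and many-restriction testing. arXiv:2610.06119.
\end{list}

\end{document}
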